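# Optimal Generalization Rates for Distance Metric Learning in the Presence of Label Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— Wang and Tan bounded the triplet hinge risk of a Mahalanobis metric learnt from noisy triplets. For $D\times D$ matrices with entries at most $B$ and triplet features of norm at most $R$, their bound needs about $b^2D^2/\epsilon^2$ clean triplets, where $b=BR$. We prove a generalization bound that is linear in the Gaussian width of the hypothesis class. It holds for every compact class, every learning algorithm and arbitrary inserted triplets. For positive semi-definite matrices the sample size drops to $\tilde O(bD^{3/2}(L^*+\epsilon)/\epsilon^2)$, where $L^*\le1$ is the best risk in the class. A lower bound matches this up to logarithmic factors, and matches the noise term up to a constant. For the entrywise bounded class of Wang and Tan, a tempered Bayesian posterior attains the minimax expected risk without logarithmic loss when the noise is independent of the clean sample. Finally, for general Lipschitz losses, the Gaussian width is shown to be the correct parameter for every symmetric convex class, up to logarithmic factors.**

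***Index Terms*— Distance metric learning, label noise, generalization error, Gaussian width, minimax rate.**

## I. Introduction

Distance metric learning (DML) fits a matrix so that points with the same label are closer than points with different labels. The large margin nearest neighbor (LMNN) method [2] does this by minimizing a hinge loss over triplets. Since labels are often unreliable, one wants to know how many triplets are needed and how much damage the noisy ones can do.

Wang and Tan [1] studied both questions for a Bayesian version of LMNN. With $n$ clean triplets and noise level $\xi$, their main bound (Theorem 2 of [1]) for the hinge loss reads

$$L_{\mathcal D}(\bar\gamma)\le L_S(\bar\gamma)+\frac{2\Lambda}{\sqrt n}+C_\beta\frac{\xi}{1-\xi}+C_m\sqrt{\frac{2\ln(2/\delta)}{n}} .\tag{1}$$

Here $\Lambda=bD$ (their $C_d$) is the product of the norm bounds on the model and on the clean features, and $C_m$ bounds the loss. The constant $C_\beta$ comes from a stability property that is partly assumed there. Their sample complexity theorem rests on the same argument.

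Other analyses fall into three groups. The first uses stability or Rademacher complexity [3]–[6]. For the class of [1] and a worst-case distribution, these tools again give a sample size quadratic in $\Lambda$. Smoothness [7], [8] and leave-one-out arguments [9] improve the dependence on $\epsilon$ when the risk is small, but they retain the factor $\Lambda^2$.

The second group counts parameters [10]; see [11] for DML with noisy labels. This costs $D^2$ times the range of the loss, and the range of the hinge loss is of order $\Lambda$.

The third group is closest to this work. Shamir and Shalev-Shwartz [12] found that matrices with trace norm $\Lambda$ can be learnt from about $\Lambda\sqrt D$ entries under a *bounded* loss, and Ledent *et al.* [13] extended this to general rank-one features. For the hinge loss, these bounds pay a further factor of at least $\Lambda$.

Table I specializes these techniques to the present problem. Recent optimal results address other questions, namely robust convex optimization under a gradient covariance bound [14] and the 0-1 loss [15], [16].

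TABLE I. Triplets sufficient for excess hinge risk $\epsilon$ over positive semi-definite matrices with bounded entries (no noise, logarithms omitted)

| Technique | Sample size |
|---|---|
| Norm-based bounds [1], [4] | $b^2D^2/\epsilon^2$ |
| Leave-one-out, as in [9] (in expectation, entries unconstrained) | $b^2D^2(L^*+\epsilon)/\epsilon^2$ |
| Parameter counting [10] | $bD^3(L^*+\epsilon)/\epsilon^2$ |
| Trace-norm bounds [12], [13] | $b^2D^{5/2}/\epsilon^2$ at best |
| **This paper (upper and lower bound)** | $bD^{3/2}(L^*+\epsilon)/\epsilon^2$ |

We show that $\Lambda^2$ can be replaced by the Gaussian width of the class, with no extra factor for the range of the loss. At resolution $t$, the predictions of the class have entropy about (width)$/t$. A nonnegative loss with mean $L$ exceeds $t$ on at most a fraction $L/t$ of the data. The powers of $t$ cancel, so no scale costs more than about $\sqrt{L\cdot\text{width}/n}$.

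Several ingredients are borrowed. The entropy estimate uses the McMullen–Vitale inequality [17], [18], whose link to metric entropy was developed by Mourtada [19]. The chaining argument is a linear-offset variant of [20]. Stability of regularized Gibbs distributions is used in [21], and our bound on their mean energy is of the type in [22]. Rare examples with a large loss were used for lower bounds in [23].

Sec. II describes the learners and Sec. III states the results. Sec. IV concludes, and the proofs are in the appendices.

## II. The Proposed Method

### A. Preliminary

Let $\gamma\in\mathbb R^M$, $M=D^2$, be the vectorized matrix $A$, and let $x_{ij}$ be the vectorized matrix $(x_i-x_j)(x_i-x_j)^T$. A triplet $(ijl)$ asserts that $x_j$ is closer to $x_i$ than $x_l$ is. We represent it by $z=x_{il}-x_{ij}$, and its loss is

$$\ell(\gamma,z)=(1+d_{ij}^2-d_{il}^2)_+=(1-\gamma^Tz)_+ .$$

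The training set is an unordered multiset $S=S_C\cup S_N$. As in [1], $S_C$ consists of $n$ independent triplets from a distribution $\mathcal D$ supported on $\|z\|_2\le R$. The set $S_N$ consists of $m$ arbitrary triplets, which may depend on $S_C$ unless we say otherwise. The noise level is $\xi=m/(n+m)$. We write $L_{\mathcal D}$, $L_S$ and $L_{S_C}$ for the average losses.

For a nonempty compact class $\mathcal W\subset\mathbb R^M$, let $L^*=\min_{\mathcal W}L_{\mathcal D}$, and let $C_m$ bound the loss over $\gamma\in\mathcal W$ and $\|z\|_2\le R$. The Gaussian width and our complexity parameter are

$$w(\mathcal W)=E\max_{\gamma\in\mathcal W}G^T\gamma,\qquad \Phi(\mathcal W)=R\,w(\mathcal W),\qquad G\sim\mathcal N(0,I_M).$$

The two main examples are the class of [1] and its subclass of valid metrics:

$$\mathcal H=\{\gamma:\|\gamma\|_\infty\le B\},\qquad \mathcal H_+=\{\gamma\in\mathcal H: A\succeq0\}.$$

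Put $b=BR$ and $\Lambda=bD$. For both classes we take $C_m=1+\Lambda$, and $L^*\le1$ because they contain $0$. Moreover,

$$\Phi(\mathcal H)\le bD^2,\qquad \Phi(\mathcal H_+)\le 2bD^{3/2}.\tag{2}$$

The first bound is immediate. For the second, view $G$ as a $D\times D$ matrix. Then $\langle G,A\rangle\le\|G\|_{op}\operatorname{tr}A\le DB\|G\|_{op}$ on $\mathcal H_+$, and $E\|G\|_{op}\le2\sqrt D$.

The letters $C$ and $c$ denote positive absolute constants.

### B. Trimmed LMNN

Let $S'$ be obtained from $S$ by discarding all triplets with $\|z\|_2>R$. The first learner returns

$$\hat\gamma\in\arg\min_{\gamma\in\mathcal W}\sum_{z\in S'}\ell(\gamma,z).\tag{3}$$

This is a linear program for $\mathcal H$ and a semi-definite program for $\mathcal H_+$. It needs no knowledge of $L^*$ or $\xi$.

### C. Tempered Bayesian LMNN

The second learner uses a Gaussian prior and a hinge likelihood, as in [1], but with a tuned temperature. For $\tau\in(0,1]$, put $\eta=\tau/b$ and

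$$p_S(\gamma)\propto\exp\Big\{-\eta\sum_{z\in S'}\ell(\gamma,z)-\frac{\|\gamma\|_2^2}{2B^2}\Big\},\qquad\gamma\in\mathcal H.\tag{4}$$

The learner returns the exact mean $\bar\gamma^S$ of this log-concave posterior.

## III. Theoretic Analysis

### A. Robustness Against Label Noise

The posterior mean is robust in the sense of [1, Definition 2], without further assumptions.

**Theorem 1:** For every training set $S$ and every triplet $z'$, we have $\|\bar\gamma^S-\bar\gamma^{S\cup\{z'\}}\|_2\le\tau B$. If $\|z'\|_2\le R$, then also

$$E_{\gamma\sim p_S}\,\ell(\gamma,z')\le e^{6\tau}\,E_{\gamma\sim p_{S\cup\{z'\}}}\,\ell(\gamma,z').\tag{5}$$

(The proof is in Appendix A.)

Inequality (5) is multiplicative, which is what allows a fast rate when the risk is small.

### B. Generalization Error in the Presence of Label Noise

The main theorem needs no stability. It rests on two lemmas, in which $n\ge3$ and the triplets $z_1,\dots,z_n$ of norm at most $R$ are fixed. Put $\Phi_n=2\Phi(\mathcal W)\sqrt{8\ln(8n)}$ and $K=\lceil\log_2n\rceil$.

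**Lemma 1:** For every $t>0$ there is a set $\mathcal W_t\subset\mathcal W$ with $\ln|\mathcal W_t|\le\Phi_n/t$ such that each $\gamma\in\mathcal W$ has some $\gamma'\in\mathcal W_t$ with $\max_i|(\gamma-\gamma')^Tz_i|\le t$. (The proof is in Appendix B.)

**Lemma 2:** Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, let $\tau\in(0,1]$, and let $u\ge0$. With probability at least $1-e^{-u}$,

$$\sup_{\gamma\in\mathcal W}\sum_{i=1}^n(\sigma_i-\tau)\,\ell(\gamma,z_i)\le\frac{12K\Phi_n+14C_m+8C_mu}{\tau}.\tag{6}$$

(The proof is in Appendix C.)

**Theorem 2:** There is an absolute constant $C$ with the following property. Let $\mathcal W$ be compact, $n\ge3$, $\delta\in(0,1)$, and

$$\Gamma=C\,\frac{\Phi(\mathcal W)\ln^{3/2}n+C_m\ln(n/\delta)}{n}.\tag{7}$$

With probability at least $1-\delta$ over $S_C$, every $\gamma\in\mathcal W$ satisfies

$$|L_{\mathcal D}(\gamma)-L_{S_C}(\gamma)|\le\sqrt{\Gamma\min\{L_{\mathcal D}(\gamma),L_{S_C}(\gamma)\}}+\Gamma.\tag{8}$$

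On the same event, for every noisy set $S_N$ and every $\gamma\in\mathcal W$,

$$L_{\mathcal D}(\gamma)\le\frac{L_S(\gamma)}{1-\xi}+\sqrt{\frac{L_S(\gamma)}{1-\xi}\,\Gamma}+\Gamma.\tag{9}$$

(The proof is in Appendix D.)

Consider a model with $L_S(\gamma)\le1$, the loss of the zero matrix, and let $\xi\le1/2$. Up to logarithms, (9) improves on (1) in four ways.

1. The term $bD/\sqrt n$ becomes $\sqrt b\,D/\sqrt n$ on $\mathcal H$ and $\sqrt b\,D^{3/4}/\sqrt n$ on $\mathcal H_+$. The sample size falls by the factors $b$ and $b\sqrt D$, respectively. When the relevant factor is below one, the classical term $\Lambda/\sqrt n$ can be smaller.
2. The rate improves from $n^{-1/2}$ to $n^{-1}$ as the training loss tends to zero.
3. The coefficient $C_\beta$ of $\xi/(1-\xi)$ becomes the observed training loss, and the bound applies to any algorithm with output in the class.
4. The leading confidence term grows with $\sqrt{C_m}$ instead of $C_m$.

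*Remark 1:* The proof uses only that the loss is a nonnegative 1-Lipschitz function of $\gamma^Tz$, bounded by $C_m$ on clean examples. This function may depend on a label attached to $z$. Neither the loss nor the class needs to be convex.

### C. Sample Complexity in the Presence of Label Noise

**Theorem 3:** Let $\nu=C_m\xi/(1-\xi)$. On the event of Theorem 2, trimmed LMNN satisfies

$$L_{\mathcal D}(\hat\gamma)-L^*\le\nu+3\sqrt{(L^*+\nu)\Gamma}+3\Gamma.\tag{10}$$

Hence any excess risk $\epsilon>\nu$ is reached with probability at least $1-\delta$ from

$$|S|=\tilde O\left(\frac{\big(\Phi(\mathcal W)+C_m\ln(2/\delta)\big)(L^*+\epsilon)}{(1-\xi)(\epsilon-\nu)^2}\right)\tag{11}$$

triplets. (The proof is in Appendix E.)

On $\mathcal H$, the posterior mean removes the logarithms.

**Theorem 4:** Let $\mathcal W=\mathcal H$, let $L^*\le L\le1$, and let $S_N$ be independent of $S_C$. Take $\tau=\min\{1,\sqrt{bD^2/(nL)}\}$ in (4), with $\tau=1$ if $L=0$. Then

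$$E\,L_{\mathcal D}(\bar\gamma^S)-L^*\le C\left(\sqrt{\frac{L\,bD^2}{n}}+\frac{bD^2}{n}+C_m\frac{\xi}{1-\xi}\right).\tag{12}$$

(The proof is in Appendix F.)

All three terms are necessary for any learner that outputs a matrix.

**Theorem 5:** Let $D\ge3$, $0\le m\le n$ and $L\in[0,1]$. Consider either of the following cases:

- $\mathcal W=\mathcal H_+$, $b\sqrt D\ge7$ and $\Phi_0=bD^{3/2}$;
- $\mathcal W=\mathcal H$, $b\ge3$ and $\Phi_0=bD^2$.

For every learner, possibly randomized, with output $\tilde\gamma\in\mathbb R^M$, there are a distribution $\mathcal D$ on triplets with $L^*\le L$ and a random set $S_N$ of size $m$, independent of $S_C$, such that

$$E\,L_{\mathcal D}(\tilde\gamma)-L^*\ge c\,\min\left\{1,\ \sqrt{\frac{L\Phi_0}{n}}+\frac{\Phi_0}{n}+\Lambda\frac{\xi}{1-\xi}\right\}.\tag{13}$$

(The proof is in Appendix G.)

In the generality of Remark 1, the Gaussian width is necessary for every norm ball.

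**Theorem 6:** Let $\mathcal W\subset\mathbb R^M$ be an origin-symmetric convex body and let $n\ge M$. Consider examples $(z,y)$ with $\|z\|_2\le1$ and the loss $|\gamma^Tz-y|$. For every learner there is a distribution with $L^*=0$ on which its expected risk from $n$ clean examples is at least

$$\frac{c\,w(\mathcal W)}{n\ln^2(1+M)}.$$

(The proof is in Appendix H.)

In this setting the clean losses are at most $\operatorname{diam}\mathcal W\le Cw(\mathcal W)$. By (8), every model in $\mathcal W$ that fits the sample has risk $\tilde O(w(\mathcal W)/n)$ with high probability, which matches Theorem 6.

### D. Summary

Under the conditions of Theorem 5, the right side of (13) is the minimax expected excess risk. For $\mathcal H$ with independent noise this holds up to constants. For both classes with arbitrary noise it holds up to logarithmic factors, by Theorem 3 with $\delta=1/n$. The value $1$ in the minimum is attained by returning the zero matrix.

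For small $\epsilon$, the largest noise level at which a learnt matrix can guarantee excess risk $\epsilon$ is therefore of order $\epsilon/\Lambda$. When $\nu\le\epsilon/2$, the noise changes the sample size (11) by only a constant factor.

## IV. Conclusion

The sample complexity of large margin metric learning is governed by the Gaussian width of the class. For valid metrics with bounded entries it grows as $bD^{3/2}$, compared with $b^2D^2$ in the earlier bound, and the noise term we obtain has optimal order. We have not determined whether the logarithmic factors are needed for $\mathcal H_+$, or for noise that depends on the clean sample. Theorems 1 and 4 concern the exact posterior and make no claim about its variational approximations.

## Appendix A

*Proof of Theorem 1:*

If $\|z'\|_2>R$, the triplet is discarded. If $z'=0$, its loss is constant. In both cases the posterior is unchanged, so assume $0<\|z'\|_2\le R$.

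Put $Y=1-\gamma^Tz'$, and let $p_\theta\propto p_S\,e^{-\theta\eta Y_+}$ for $\theta\in[0,1]$. Each $p_\theta$ is a log-concave function times the density of $\mathcal N(0,B^2I)$. The Brascamp–Lieb inequality [24] gives $\operatorname{Var}_\theta g\le B^2\operatorname{Lip}(g)^2$ for every Lipschitz $g$. For a unit vector $v$, it follows that

$$\Big|\frac{d}{d\theta}E_\theta\,v^T\gamma\Big|=\eta\,|\operatorname{Cov}_\theta(v^T\gamma,Y_+)|\le\eta Bb=\tau B.$$

Integrating over $\theta$ proves the first claim.

Next we show that, under each $p_\theta$,

$$\operatorname{Var}Y_+\le6b\,EY_+.\tag{14}$$

Let $\mu$ be the median of $Y$. Then $E|Y-\mu|\le E|Y-EY|\le b$. The variable $Y$ has a log-concave density, so its survival function is log-concave. Hence $E[Y-y\mid Y>y]$ is nonincreasing in $y$, and at $y=\mu$ it is at most $2b$. With $a=\max(\mu,0)$, we get

$$E(Y-a)_+^2=2\int_a^\infty E(Y-y)_+\,dy\le4b\int_a^\infty P(Y>y)\,dy\le4b\,EY_+.$$

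If $a=0$, then $(a-Y_+)_+=0$. If $a=\mu>0$, then $EY_+\ge a/2$, so

$$E(a-Y_+)_+^2\le a\,E|Y-\mu|\le2b\,EY_+.$$

Adding the two estimates bounds $E(Y_+-a)^2$, which proves (14).

Finally, $\frac{d}{d\theta}E_\theta Y_+=-\eta\operatorname{Var}_\theta Y_+\ge-6\tau E_\theta Y_+$. Integration gives (5). ∎

## Appendix B

*Proof of Lemma 1:*

The McMullen–Vitale inequality [17], [18] states that, for every finite set $T\subset\mathbb R^M$,

$$E\exp\Big\{\max_{v\in T}\big(G^Tv-\tfrac12\|v\|_2^2\big)\Big\}\le\exp\Big\{E\max_{v\in T}G^Tv\Big\}.\tag{15}$$

Let $\gamma_1,\dots,\gamma_N\in\mathcal W$ have pairwise distances greater than $t$ in the seminorm $\|v\|_z=\max_i|v^Tz_i|$. Put $s=t/(R\sqrt{8\ln(8n)})$, and let $g_k$ be the density of $\mathcal N(\gamma_k,s^2I)$.

The sets $\{y:\|y-\gamma_k\|_z\le t/2\}$ are disjoint. The $k$-th of them has $g_k$-measure at least $1-2n\exp(-t^2/(8s^2R^2))=3/4$. Changing measure to $\mathcal N(0,s^2I)$ and applying (15) gives

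$$\frac{3N}{4}\le\int\max_kg_k(y)\,dy=E\exp\Big\{\max_k\Big(\frac{G^T\gamma_k}{s}-\frac{\|\gamma_k\|_2^2}{2s^2}\Big)\Big\}\le e^{w(\mathcal W)/s}.$$

For $N\ge2$ we have $\sqrt N\le3N/4$, so $\ln N\le2w(\mathcal W)/s=\Phi_n/t$. This also holds for $N=1$. A maximal separated set is therefore the required $\mathcal W_t$. ∎

## Appendix C

*Proof of Lemma 2:*

Put $t_k=2^{-k}C_m$ for $0\le k\le K$. Given $\gamma$, let $\gamma_k\in\mathcal W_{t_k}$ be its approximation from Lemma 1. Write $\ell_i=\ell(\gamma,z_i)$ and define

$$f_{k,i}=\big(\ell(\gamma_k,z_i)-t_k\big)_+,\qquad\Delta_{k,i}=f_{k,i}-f_{k-1,i}.$$

Then $f_{0,i}=0$ and $(\ell_i-2t_k)_+\le f_{k,i}\le\ell_i$. Consequently,

$$|\Delta_{k,i}|\le\min\{\ell_i,4t_k\},\qquad\sum_i|\ell_i-f_{K,i}|\le2nt_K\le2C_m.\tag{16}$$

Split the scales according to whether $4t_k\le\ell_i$. Each part is a geometric series, and

$$\sum_{k=1}^K\frac{\Delta_{k,i}^2}{4t_k}\le\sum_{k:\,4t_k\le\ell_i}4t_k+\sum_{k:\,4t_k>\ell_i}\frac{\ell_i^2}{4t_k}\le4\ell_i.\tag{17}$$

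As $\gamma$ varies, the vector $\Delta_k$ takes at most $|\mathcal W_{t_k}||\mathcal W_{t_{k-1}}|\le\exp(3\Phi_n/(2t_k))$ values. For a fixed vector $\Delta$ and $\lambda>0$,

$$E\exp\Big\{\lambda\sum_i\sigma_i\Delta_i-\frac{\lambda^2}{2}\|\Delta\|_2^2\Big\}\le1.$$

At level $k$, take $\lambda=\tau/(8t_k)$ and apply Markov's inequality and a union bound, with total failure probability $2^{-k}e^{-u}$. With probability at least $1-e^{-u}$, for all $\gamma$ and all $1\le k\le K$,

$$\sum_i\sigma_i\Delta_{k,i}\le\frac\tau4\sum_i\frac{\Delta_{k,i}^2}{4t_k}+\frac{8t_k}{\tau}\Big(\frac{3\Phi_n}{2t_k}+k\ln2+u\Big).$$

Now sum over $k$. By (17), the first terms total at most $\tau\sum_i\ell_i$. Since $\sum_{k\ge1}t_k\le C_m$ and $\sum_{k\ge1}kt_k\le2C_m$, the second terms total at most $(12K\Phi_n+12C_m+8C_mu)/\tau$. Adding the remainder $2C_m$ from (16) gives (6). ∎

## Appendix D

*Proof of Theorem 2:*

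Fix $\tau\in(0,1]$ and define

$$Y_\pm=n\sup_{\gamma\in\mathcal W}\big\{\pm(L_{\mathcal D}-L_{S_C})-\tau(L_{\mathcal D}+L_{S_C})\big\}.$$

Let $Z$ be the left side of (6), evaluated on $S_C$. Put $a=(12K\Phi_n+14C_m)/\tau$ and $\kappa=8C_m/\tau$. Lemma 2 gives $P(Z>a+\kappa u)\le e^{-u}$, so $Ee^{Z/(2\kappa)}\le2e^{a/(2\kappa)}$.

Let $\ell_i'$ denote the losses on an independent copy of $S_C$. Apply Jensen's inequality, and then swap the two samples at random in each position. This gives

$$Ee^{Y_\pm/(4\kappa)}\le E\exp\Big\{\frac1{4\kappa}\sup_\gamma\sum_i\big[\sigma_i(\ell_i'-\ell_i)-\tau(\ell_i'+\ell_i)\big]\Big\}.$$

The supremum is at most the sum of two variables, each distributed as $Z$. By the Cauchy–Schwarz inequality, the right side is at most $Ee^{Z/(2\kappa)}$. Hence each of $Y_\pm$ is at most $2a+4\kappa\ln(2/\delta')$ with probability at least $1-\delta'$.

Take a union bound over both signs and over $\tau\in\{2^{-j}:0\le j\le K\}$. With probability at least $1-\delta$, for all these $\tau$ and all $\gamma$,

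$$|L_{\mathcal D}-L_{S_C}|\le\tau s+\Gamma_0/\tau,\qquad s=L_{\mathcal D}+L_{S_C},$$

where $\Gamma_0$ has the form (7) and $\Gamma_0\ge2C_m/n$.

Write $d=|L_{\mathcal D}-L_{S_C}|$. If $s\le\Gamma_0$, then $d\le s\le\sqrt{s\Gamma_0}$. Otherwise $\sqrt{\Gamma_0/s}$ lies in $[n^{-1/2},1]$, because $s\le2C_m$. Some admissible $\tau$ is then within a factor of two of it. In both cases $d\le3\sqrt{s\Gamma_0}$.

Let $\mu=\min\{L_{\mathcal D},L_{S_C}\}$, so that $s=2\mu+d$. Then $d^2\le9\Gamma_0(2\mu+d)$, which implies $d\le\sqrt{18\Gamma_0\mu}+9\Gamma_0$. This proves (8) with $\Gamma=18\Gamma_0$.

Since the loss is nonnegative, $L_{S_C}(\gamma)\le L_S(\gamma)/(1-\xi)$ for every $S_N$. Substituting this into (8) gives (9). ∎

## Appendix E

*Proof of Theorem 3:*

Let $\gamma^*$ attain $L^*$. The set $S'$ contains $S_C$ and at most $m$ further triplets, each with loss in $[0,C_m]$. Also $C_mm/n=\nu$. By the optimality of $\hat\gamma$ and by (8),

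$$L_{S_C}(\hat\gamma)\le L_{S_C}(\gamma^*)+\nu\le L^*+\nu+\sqrt{L^*\Gamma}+\Gamma\le\big(\sqrt{L^*+\nu}+\sqrt\Gamma\big)^2.$$

A second use of (8) gives

$$L_{\mathcal D}(\hat\gamma)\le L^*+\nu+\sqrt{L^*\Gamma}+\Gamma+\sqrt\Gamma\big(\sqrt{L^*+\nu}+\sqrt\Gamma\big)+\Gamma,$$

which implies (10). The right side of (10) is at most $\epsilon$ once $\Gamma\le(\epsilon-\nu)^2/(36(L^*+\epsilon))$. Solving for $n=(1-\xi)|S|$ gives (11). ∎

## Appendix F

*Proof of Theorem 4:*

Draw one more clean triplet $z_{n+1}$, and let $T=S\cup\{z_{n+1}\}$. Put

$$F(\gamma)=\sum_{z\in T'}\ell(\gamma,z),\qquad V(\gamma)=\eta F(\gamma)+\frac{\|\gamma\|_2^2}{2B^2}.$$

Let $\gamma^*$ attain $L^*$. For $\theta\in(0,1)$, the map $\gamma\mapsto(1-\theta)\gamma+\theta\gamma^*$ sends $\mathcal H$ into itself. Since $V$ is convex,

$$\int_{\mathcal H}e^{-V}\ge(1-\theta)^M\int_{\mathcal H}e^{-(1-\theta)V-\theta V(\gamma^*)}.$$

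Divide by the left side and apply Jensen's inequality. This gives $\theta\,E_{p_T}[V-V(\gamma^*)]\le-M\ln(1-\theta)$. Letting $\theta\to0$ yields $E_{p_T}V\le V(\gamma^*)+M$. As $\|\gamma^*\|_2^2\le MB^2$, we obtain

$$E_{p_T}F\le F(\gamma^*)+\frac{3M}{2\eta}.\tag{18}$$

Given $S_N$, the $n+1$ clean triplets are exchangeable. Using convexity of the loss, then (5), exchangeability and (18), we get

$$E\,L_{\mathcal D}(\bar\gamma^S)\le E\,E_{p_S}\ell(\gamma,z_{n+1})\le\frac{e^{6\tau}}{n+1}\,E\,E_{p_T}F\le e^{6\tau}\Big(L^*+\frac{mC_m}{n}+\frac{3bD^2}{2\tau n}\Big).$$

Now $e^{6\tau}\le1+C\tau$. The choice of $\tau$ gives $\tau L\le\sqrt{LbD^2/n}$ and $bD^2/(\tau n)\le\sqrt{LbD^2/n}+bD^2/n$. This proves (12). ∎

## Appendix G

*Proof of Theorem 5:*

Rescale so that $R=1$ and $B=b$. For $p,q\in\mathbb R^D$, let $z(p,q)$ be the vectorized matrix $(pq^T+qp^T)/2$. It is the feature of the triplet $x_i=0$, $x_j=(p-q)/2$, $x_l=(p+q)/2$, and its norm is at most $\|p\|_2\|q\|_2$.

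*1) Hard systems.* A $(k,t)$-system, with $t\ge2$, consists of unit vectors $p_h,q_h^+,q_h^-$ for $1\le h\le k$ and symmetric matrices $A_s\in\mathcal W$ for $s\in\{+,-\}^k$, such that

$$p_h^TA_sq_h^{s_h}=1,\qquad p_h^TA_sq_h^{-s_h}=-(1+t).$$

Put $\Psi=k(2+t)$. Let $d=\lfloor D/3\rfloor\ge D/5$, and fix three disjoint blocks $I_0,I_+,I_-$ of $d$ coordinates. Let $u_0,u_+,u_-$ be their indicator vectors, normalized to unit length. We use three systems. All unspecified entries are zero.

- *(a)* In $\mathcal H_+$, take $k=d$ and $1+t=b\sqrt d$. Let $p_h=u_0$, and let $q_h^\pm$ be the $h$-th basis vector of $I_\pm$. Put $A_s=b\,vv^T$, where $v$ equals $1$ on $I_0$, $1/(1+t)$ at the coordinate of $q_h^{s_h}$, and $-1$ at that of $q_h^{-s_h}$. Here $\Psi\ge bd^{3/2}$.
- *(b)* In $\mathcal H$, take $k=d^2$ and $1+t=b$. For $h=(h_1,h_2)$, let $p_h$ be the $h_1$-th basis vector of $I_0$, and let $q_h^\pm$ be the $h_2$-th basis vector of $I_\pm$. The required values are distinct entries of a symmetric matrix. Here $\Psi\ge bd^2$.
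- *(c)* In $\mathcal H_+\subset\mathcal H$, take $k=1$, $1+t=bd$, $p_1=u_0$ and $q_1^\pm=u_\pm$. Put $A_s=b\,vv^T$, where $v$ equals $1$ on $I_0$, $1/(1+t)$ on $I_s$, and $-1$ on $I_{-s}$. Here $\Psi\ge bd\ge\Lambda/5$.

The assumptions on $b$ ensure $t\ge2$ whenever a system is used.

*2) Distributions.* Put $z_h^\pm=z(p_h,q_h^\pm)$ and

$$z_h^0=-(z_h^++z_h^-)/t=z\big(p_h,-(q_h^++q_h^-)/t\big).$$

These are triplet features of norm at most one. For $0<\rho\le1/\Psi$ and $0<\alpha\le1$, let $\mathcal D_s$ assign, for each $h$, the masses

$$\frac1k-\rho\ \text{ to }z_h^0,\qquad\frac{\rho(1+\alpha)}2\ \text{ to }z_h^{s_h},\qquad\frac{\rho(1-\alpha)}2\ \text{ to }z_h^{-s_h}.$$

The losses of $A_s$ at these three points are $0$, $0$ and $2+t$. Hence $L^*\le\Psi\rho(1-\alpha)/2$.

For any $\gamma\in\mathbb R^M$, let $y_h^0$ and $y_h^\pm$ be its losses at $z_h^0$ and $z_h^\pm$. Since $z_h^++z_h^-+tz_h^0=0$,

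$$y_h^++y_h^-+ty_h^0\ge2+t.\tag{19}$$

Also $1/k-\rho\ge\rho t$. Therefore

$$\begin{aligned}L_{\mathcal D_s}(\gamma)-L^*&\ge\sum_h\Big[\rho ty_h^0+\frac{\rho(1-\alpha)}2\big(y_h^++y_h^--2-t\big)+\rho\alpha\,y_h^{s_h}\Big]\\&\ge\rho\alpha\sum_h\big(y_h^{s_h}+ty_h^0\big).\end{aligned}$$

By (19), the two values of $y_h^{s_h}+ty_h^0$ for $s_h=\pm$ add up to at least $2+t$.

Suppose that flipping any one sign of $s$ changes the law of $S$ by at most $1/2$ in total variation. Average over $s$ and pair the sign vectors that differ at $h$, as in Assouad's method. For some $s$ we obtain

$$E\,L_{\mathcal D_s}(\tilde\gamma)-L^*\ge k\cdot\frac{\rho\alpha(2+t)}2\cdot\frac12=\frac{\Psi\rho\alpha}{4}.\tag{20}$$

*3) The sampling terms.* Use system (a) for $\mathcal H_+$ and system (b) for $\mathcal H$, and let $S_N$ be a fixed set. Two distributions that differ in one sign have Hellinger affinity $1-\rho+\rho\sqrt{1-\alpha^2}\ge1-\rho\alpha^2$. Their $n$-fold products are thus within $\sqrt{2n\rho\alpha^2}$ in total variation. So (20) applies whenever $n\rho\alpha^2\le1/8$.

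The choice $\alpha=1$, $\rho=\min\{1/(8n),1/\Psi\}$ has $L^*=0$ and gives excess risk at least $\frac14\min\{\Psi/(8n),1\}$.

If $L\ge\Psi/(8n)$, the choice $\rho=L/\Psi$, $\alpha=(8n\rho)^{-1/2}$ has $L^*\le L$ and gives at least $\frac14\sqrt{L\Psi/(8n)}$. If $L<\Psi/(8n)$, then $\sqrt{L\Psi/n}\le\Psi/n$, so the first choice already covers this term.

*4) The noise term.* Let $m\ge1$. Use system (c) with $\alpha=1$ and $\rho=\min\{m/(8n),1/\Psi\}$, so that $L^*=0$. Put $\theta=n\rho/m$. Both $\rho$ and $\theta$ are at most $1/8$. Let $S_N$ consist of $m$ independent triplets, each equal to $z_1^{-s}$ with probability $\theta$ and to $z_1^0$ otherwise.

The multiset $S$ is determined by the numbers of copies of $z_1^{s}$ and $z_1^{-s}$. These are independent, with laws $\mathrm{Bin}(n,\rho)$ and $\mathrm{Bin}(m,\theta)$, and both have mean $n\rho$. The law $\mathrm{Bin}(N,p)$ is within $p$ of the Poisson law with mean $Np$ in total variation [25]. Hence the laws of $S$ for $s=+$ and $s=-$ are within $2(\rho+\theta)\le1/2$. By (20), the excess risk is at least $\frac14\min\{\Psi m/(8n),1\}$.

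Since $m/n=\xi/(1-\xi)$, the largest of the three lower bounds gives (13). ∎

## Appendix H

*Proof of Theorem 6:*

Let $P_E$ denote orthogonal projection onto a subspace $E$, and put

$$V=\max_{1\le k\le M}\ \max_{\dim E=k}\ k\,\operatorname{vol}_k(P_E\mathcal W)^{1/k}.$$

The Milman–Pisier theorem [26], in the form given in [27], states that

$$w(\mathcal W)\le C\sum_{k=1}^M\frac{\ln(1+k)}{\sqrt k}\,v_k.$$

Here $v_k$ is the largest radius of a $k$-dimensional Euclidean ball whose volume equals that of a $k$-dimensional orthogonal projection of $\mathcal W$. Since $v_k\le CV/\sqrt k$, we have $w(\mathcal W)\le CV\ln^2(1+M)$.

Let $k$ and $E$ attain $V$, and let $e_1,\dots,e_k$ be an orthonormal basis of $E$. Draw $\theta$ uniformly from $P_E\mathcal W$, with coordinates $\theta_i$ in this basis. An example equals $(e_i,\theta_i)$ with probability $1/(2n)$ for each $i$, and equals $(0,0)$ otherwise. Any preimage of $\theta$ in $\mathcal W$ has zero risk.

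Condition on the sampled indices and on the learner's internal randomness, both of which are independent of $\theta$. Let $O$ be the set of observed indices, let $j=|O|$, and let $U$ be the complement of $O$. Suppose $j<k$.

The differential entropies satisfy $h(\theta)=k\ln(V/k)$ and, by the maximality of $V$, $h(\theta_O)\le j\ln(V/j)$. Terms with $j=0$ are read as zero. Since $j\ln(k/j)\le k-j$,

$$h(\theta_U\mid\theta_O)\ge(k-j)\ln\frac{V}{ek}.$$

Let $r$ be the learner's expected absolute error, averaged over the coordinates in $U$. Its output is a function of $\theta_O$. A real random variable with mean absolute value $a$ has entropy at most $\ln(2ea)$. Subadditivity of entropy and concavity of the logarithm therefore give

$$h(\theta_U\mid\theta_O)\le(k-j)\ln(2er).$$

Thus $r\ge V/(2e^2k)$.

Each index is unobserved with probability at least $1/2$, so $E|U|\ge k/2$. The expected risk, averaged over $\theta$, is at least

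$$\frac1{2n}\cdot\frac k2\cdot\frac V{2e^2k}=\frac{V}{8e^2n}.$$

Some $\theta$ attains at least this average, which proves the theorem. ∎

## References

[1] D. Wang and X. Tan, "Robust distance metric learning via Bayesian inference," *IEEE Trans. Image Process.*, vol. 27, no. 3, 2018.

[2] K. Q. Weinberger, J. Blitzer, and L. K. Saul, "Distance metric learning for large margin nearest neighbor classification," in *Proc. NIPS*, 2005.

[3] R. Jin, S. Wang, and Y. Zhou, "Regularized distance metric learning: Theory and algorithm," in *Proc. NIPS*, 2009.

[4] Q. Cao, Z.-C. Guo, and Y. Ying, "Generalization bounds for metric and similarity learning," *Mach. Learn.*, vol. 102, no. 1, 2016.

[5] N. Verma and K. Branson, "Sample complexity of learning Mahalanobis distance metrics," in *Proc. NIPS*, 2015.

[6] B. Mason, L. Jain, and R. Nowak, "Learning low-dimensional metrics," in *Proc. NIPS*, 2017.

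[7] N. Srebro, K. Sridharan, and A. Tewari, "Smoothness, low noise and fast rates," in *Proc. NIPS*, 2010.

[8] J. Abernethy, Y. H. Jung, C. Lee, A. McMillan, and A. Tewari, "Online learning via the differential privacy lens," in *Proc. NeurIPS*, 2019.

[9] T. Zhang, "Leave-one-out bounds for kernel methods," *Neural Comput.*, vol. 15, no. 6, 2003.

[10] D. Haussler, "Decision theoretic generalizations of the PAC model for neural net and other learning applications," *Inf. Comput.*, vol. 100, no. 1, 1992.

[11] M. Alishahi, A. Little, and J. M. Phillips, "Linear distance metric learning with noisy labels," arXiv:2306.03173, 2023.

[12] O. Shamir and S. Shalev-Shwartz, "Matrix completion with the trace norm: Learning, bounding, and transducing," *J. Mach. Learn. Res.*, vol. 15, 2014.

[13] A. Ledent, R. Alves, Y. Lei, and M. Kloft, "Fine-grained generalization analysis of inductive matrix completion," in *Proc. NeurIPS*, 2021.

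[14] C. Gao, A. Lowy, X. Zhou, and S. J. Wright, "Optimal rates for robust stochastic convex optimization," in *Proc. FORC*, 2025.

[15] G. Blanc, "Robust learning with optimal error," arXiv:2604.02555, 2026.

[16] D. Arvanitakis, V. Chatziafratis, Y. Luo, and K. Makarychev, "Optimal VC dimension of contrastive learning with margin," arXiv:2609.38834, 2026.

[17] P. McMullen, "Inequalities between intrinsic volumes," *Monatsh. Math.*, vol. 111, 1991.

[18] R. A. Vitale, "The Wills functional and Gaussian processes," *Ann. Probab.*, vol. 24, no. 4, 1996.

[19] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

[20] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," in *Proc. COLT*, 2015.

[21] S. Gopi, Y. T. Lee, and D. Liu, "Private convex optimization via exponential mechanism," in *Proc. COLT*, 2022.

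[22] A. T. Kalai and S. Vempala, "Simulated annealing for convex optimization," *Math. Oper. Res.*, vol. 31, no. 2, 2006.

[23] E. Hazan, T. Koren, and K. Y. Levy, "Logistic regression: Tight bounds for stochastic and online optimization," in *Proc. COLT*, 2014.

[24] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, no. 4, 1976.

[25] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, vol. 95, 1984.

[26] V. D. Milman and G. Pisier, "Gaussian processes and mixed volumes," *Ann. Probab.*, vol. 15, no. 1, 1987.

[27] E. Milman, "On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies," *Int. Math. Res. Not.*, no. 11, 2015.
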